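# Cellular learning automata assign channels from arbitrary (degree+1)-lists in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-radio channel assignment, each node of an unknown conflict graph has its own set of channels and learns only which of its transmissions collided. Suppose that every node has at least as many channels as its load, the number of radios on it and its neighbors. A conflict-free assignment then exists, but a radio may have only one free channel in a very long list. We construct a cellular learning automaton that finds such an assignment in polylogarithmic time.

The cells run synchronously from a common start, receive noiseless reinforcements, and know an upper bound $N$ on the loads. They have no identifiers, messages, shared randomness, control channel, or common names for the channels. After $O(\log^{11}N)$ slots, each radio holds a conflict-free channel with probability at least $1-N^{-2}$, whatever the size of the network. If $N$ also bounds the total number of radios, the whole network reaches a globally optimal compatible point with probability at least $1-1/N$. With one channel fewer, every scheme needs time linear in the load on some networks.

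As an application, we obtain a polylogarithmic-round algorithm for (degree+1)-list coloring of virtual graphs of bounded congestion and dilation, with colors of logarithmic length. Flin, Halldórsson and Nolin left the case of arbitrary lists open.

**Keywords:** Cellular learning automata, Multi-radio channel assignment, List coloring, Conflict detection

## 1. Introduction

A learning automaton chooses actions in an unknown environment and changes its state according to the reinforcements it receives [1]. A cellular learning automaton (CLA) places such automata on a graph, so that each one's environment consists of its neighbors [2]. The model is attractive because it may solve global allocation problems from local rewards alone.

Vafashoar and Meybodi [3] introduced automata that perform several actions at once and receive a separate reinforcement for each. Their application is channel assignment: node $i$ has $K_i$ radios and its own channel set $S_i$, and a channel is rewarded when no neighbor uses it. Their convergence theorem for CLA concerns potential local rules and gives no rate. Their evidence for channel assignment is experimental. This leaves open whether such reinforcements can produce a conflict-free assignment quickly, on every graph and for arbitrary channel sets.

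The natural sufficient condition for an assignment to exist is

$$|S_i|\ \ge\ \Lambda_i:=K_i+\sum_{j\text{ adjacent to }i}K_j\qquad\text{for every node }i. \tag{1}$$

We call $\Lambda_i$ the *load* of $i$ and write $\Lambda=\max_i\Lambda_i$. With one radio per node, this is (degree+1)-list coloring. The difficulty lies in the last few radios. A radio can have one free channel among $\Lambda$ and can probe only one channel per slot, so finding that channel by itself takes on the order of $\Lambda$ slots.

Coloring from collision feedback has mostly been studied with a common palette, whose size exceeds the maximum degree $\Delta$. Checco and Leith [4] proved convergence in time $O(n\log n)$ on $n$ nodes, and $O(\log n)$ for bounded degree. The random recoloring rule of Bhartia et al. [5] was studied by Chakrabarty and de Supinski [6]. Bertschinger et al. [7] showed that it takes $O(n\log\Delta)$ sequential steps, while its simultaneous version takes exponential time on cliques. We know of no bound sublinear in the load for arbitrary channel sets.

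More is known when nodes can exchange messages. Assadi, Chen and Khanna [8] showed that a $(\Delta+1)$-coloring survives when each vertex keeps only $O(\log n)$ random colors. Halldórsson et al. [9] extended this palette sparsification theorem to (degree+1)-lists, with polylogarithmically many samples, and gave fast message-passing algorithms for lists. Flin et al. [10] made palette sparsification distributed for the common palette. Flin, Halldórsson and Nolin [11] colored *virtual graphs*, where a vertex can learn only short aggregates of its neighbors' states, from the palettes $\{1,\dots,\deg+1\}$. They noted that arbitrary lists appeared to be beyond existing techniques, and had not been treated even for cluster graphs or power graphs.

This paper solves the list problem using only the reinforcements of [3].

- Assume (1), noiseless reinforcements, a synchronous start, and a known bound $N\ge\Lambda$. Then a CLA gives each radio a conflict-free channel within $O(\log^{11}N)$ slots, with probability at least $1-N^{-2}$ (Theorem 1).
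- If (1) may fail by a single channel, reaching a compatible point can require $\Omega(\Lambda)$ slots, even when a conflict-free assignment exists (Theorem 2).
- The same automaton list-colors virtual graphs of bounded congestion and dilation in polylogarithmically many rounds. It also gives a distributed palette sparsification theorem for (degree+1)-lists (Corollaries 1 and 2).

We borrow two ideas. A random partial coloring creates spare colors at sparse vertices; this is slack generation [12, 13], adapted to lists in [9]. A vertex can also be colored by shifting colors along a path of a randomly grown tree, as in the augmenting trees of [10].

The new point is that the trees need no coordination. Competing trees enter a neighborhood only through the edges that leave it, and slack generation turns those same edges into free channels. Consequently, at a suitable depth, a tree finds a free channel before competition blocks it. The cells never compute a sparse–dense decomposition, or even learn which tree they belong to.

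## 2. Preliminaries

### 2.1. Multi-reinforcement channel assignment

We use the system model of [3, Section 5]. In every slot, node $i$ selects at most $K_i$ channels of $S_i$. Each selected channel is *rewarded* (reinforcement 1) if no adjacent node selects it, and *penalized* (reinforcement 0) otherwise. An idle radio earns a fixed $\varepsilon\in(0,1)$ and observes nothing.

A profile of selections is a *compatible point* if no node can increase its total reinforcement by changing its own selection. If every radio is rewarded, each node has its largest possible payoff. Such a profile is compatible and globally optimal.

All cells start together and know an integer $N\ge\max(\Lambda,2)$. We may increase $N$ so that it exceeds any absolute constant. A node with more than $N$ channels keeps any $N$ of them, which preserves (1).

### 2.2. The radio graph

Call two radios adjacent if they belong to the same node or to adjacent nodes. A radio $u$ inherits the list $S_u$ of its node. Writing $\Gamma(u)$ for its neighbors, condition (1) becomes

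$$|\Gamma(u)|+1\le |S_u|\le N. \tag{2}$$

Each cell runs one automaton per radio. If several of them choose the same channel, the node transmits on it once and reports a penalty to all of them. The reinforcement vector therefore tells each transmitting radio exactly whether an adjacent radio chose its channel. From now on we work in the radio graph.

At any time, some radios are *assigned*, and an assigned radio $u$ *holds* a channel $\chi(u)\in S_u$. For a radio $z$ we use the following terms.

- A channel of $S_z$ is *free* if no neighbor holds it. Let $f(z)$ count the free channels.
- Let $k(z)$ count the unassigned neighbors.
- A neighbor is *useful for* $z$ if it holds a channel of $S_z$ that no other neighbor of $z$ holds.

**Lemma 1.** At most $2f(z)$ neighbors of $z$ are not useful for $z$.

*Proof.* Let $z$ have $\alpha$ useful neighbors and $b$ other assigned neighbors. Together they hold at most $\alpha+b/2$ channels of $S_z$. By (2), $f(z)\ge 1+k(z)+b/2$, so $b+k(z)\le 2f(z)$. ∎

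### 2.3. Concentration bounds

We use the following facts about negative association [14]. Indicators whose sum is always at most one are negatively associated. The property is preserved by independent unions, and by taking increasing functions of disjoint sets of variables. A sum $X$ of negatively associated indicators, and in particular of independent ones, satisfies the Chernoff bounds

$$\Pr\{X\le \mathrm EX/2\}\le e^{-\mathrm EX/8},\qquad \Pr\{X\ge x\}\le 2^{-x}\quad(x\ge 6\,\mathrm EX). \tag{3}$$

## 3. A cellular learning automaton that passes vacancies back

### 3.1. Parameters and scales

Let $L=\lceil\log_2N\rceil$ and set

$$\eta=\frac1{32L},\quad \delta=\frac1{32L^2},\quad p=\frac{\eta}{16},\quad \kappa=\frac{20000L}{p^2},\quad B=\frac{4\kappa}{\delta\eta}. \tag{4}$$

Thus $\kappa=\Theta(L^3)$ and $B=\Theta(L^6)$.

The *scales* are the numbers $D=(6/5)^i\le N$ with $i=0,1,\dots$. There are $O(L)$ of them. A radio $u$ has *class* $D$ if $D\le|S_u|<6D/5$. We also write

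$$V_D=\{u:|S_u|\ge D\},\qquad W_D=\{u:D\le|S_u|<3D/2\},\qquad \Gamma_D(u)=\Gamma(u)\cap V_D.$$

### 3.2. The learning algorithm

First, a few radios called *anchors* take permanent channels. The others are then served in decreasing order of class, through repeated searches.

In the forward part of a search, unassigned radios transmit on random channels. A radio that is penalized by such a transmission becomes *restless* and does the same. In the backward part, the radios retry their random channels in reverse order. When one of them moves, the radio that disturbed it can take the vacated channel. Figure 1 gives the details.

```
Algorithm I
Anchoring
1. With probability p, each radio proposes a uniformly random channel of its list.
2. For each scale D in decreasing order, use one slot: the proposers in V_D
   transmit on their proposals. A rewarded proposer of class D becomes an
   anchor and holds that channel forever.
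Phases
3. For each scale D in decreasing order ("phase D"):
      repeat 21BL times ("a cycle"):
          for t = 1, ..., L: Search(D, t).
4. From then on, each assigned radio transmits on the channel it holds.

Search(D, t)
Initially the restless radios are the unassigned radios of class D (the roots).
Forward steps j = 1, ..., t (one slot each):
   a. Each restless radio u draws π_j(u) uniformly from S_u and transmits on it.
      Every other assigned radio transmits on the channel it holds.
   b. Each penalized assigned non-anchor in W_D becomes restless for the
      remaining forward steps.
Backward steps j = t, ..., 1 (30L slots each):
   c. A radio u is a candidate if it made a draw in forward step j, has not
      moved in this search, and does not hold π_j(u).
   d. In each slot, each candidate tosses a fair coin. On heads it transmits
      on π_j(u). On tails it transmits on the channel it holds, if any.
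      Every other assigned radio transmits on the channel it holds.
   e. A candidate that was never penalized on π_j(u) in this step moves:
      it now holds π_j(u).
```
Figure 1. Pseudocode of the automaton. Radios not told to transmit are idle.

A radio only samples its own list and compares its own channels, so no common channel names are needed. There are $O(BL^3)$ searches of $O(L^2)$ slots each. The algorithm therefore takes $O(L^{11})$ slots, and each radio makes $O(L^{10})$ draws.

## 4. Convergence analysis

Until the end of Section 4.5, fix a radio $v$ and let $D$ be its class. We regard all draws and coins as generated in advance, independently, for every radio. A draw $\pi_j(u)$ is *made* if $u$ is restless before forward step $j$.

### 4.1. Reliability of the backward steps

Say that a candidate $u$ follows the *exact rule* in backward step $j$ if it moves precisely when no neighbor holds $\pi_j(u)$ and no neighboring candidate has the same draw.

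**Lemma 2.** With probability at least $1-N^{-3}$, all radios within distance 3 of $v$ always follow the exact rule.

*Proof.* The exact rule holds for $u$ if, for every neighbor $x$, the step has a slot in which both coins show heads and a slot in which $u$ has heads and $x$ has tails. For one pair and one step, this fails with probability at most $2(3/4)^{30L}\le2N^{-12}$. There are at most $N^4$ relevant pairs and $O(L^{10})\le N$ steps. ∎

In Sections 4.2–4.4 we study the *modified process*, in which these radios follow the exact rule regardless of the coins. It agrees with the real process on the event of Lemma 2.

Adjacent anchors hold different channels: otherwise, the one of lower or equal class would have been penalized. The exact rule creates no conflicts. Hence, in the modified process, no radio within distance 2 of $v$ ever holds the same channel as a neighbor.

### 4.2. Anchors create free channels

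For $z\in W_D$ and $u\in\Gamma_D(z)$, define

$$m(z,u)=|S_z\cup S_u|-|\Gamma_D(z)\cap\Gamma_D(u)|,\qquad \zeta(z)=\sum_{u\in\Gamma_D(z)}\min\Big\{1,\frac{m(z,u)}D\Big\}. \tag{5}$$

The mismatch $m(z,u)$ controls both lists and neighborhoods. By (2),

$$|S_u\setminus S_z|,\quad |S_z\setminus S_u|,\quad |\Gamma(u)\setminus\Gamma_D(z)|,\quad |\Gamma(z)\setminus\Gamma_D(u)|\ \le\ m(z,u). \tag{6}$$

Since $f$ can fluctuate, we also use a monotone lower bound for it:

$$g(z)=|S_z|-\#\{\text{channels of }S_z\text{ held by anchor neighbors}\}-\#\{\text{assigned non-anchor neighbors}\}.$$

Anchors never move, and assigned radios stay assigned. Thus $g(z)$ never increases, and

$$1+k(z)\le g(z)\le f(z). \tag{7}$$

**Lemma 3.** With probability at least $1-N^{-3}$, the anchoring stage ensures the following.

(a) Throughout phase $D$, every $z\in W_D\cap(\Gamma(v)\cup\{v\})$ satisfies $\zeta(z)\le\kappa g(z)$.

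(b) If $D>B$, then $v$ has at most $\eta D/2$ anchor neighbors.

*Proof.* Fix $z$ as in (a). Put

$$a=|S_z|-|\Gamma_D(z)|\ge1,\qquad y_u=\frac{|S_u\setminus S_z|}{|S_u|},\qquad y=\sum_{u\in\Gamma_D(z)}y_u .$$

Call $u\in\Gamma_D(z)$ *typical* if $y_u\le1/10$. At most $10y$ members of $\Gamma_D(z)$ are not typical. A typical list has fewer than $5D/3$ channels, at least $0.9D$ of which lie in $S_z$. Since $|S_z|<1.5D$, any two typical lists share at least $0.3D$ channels of $S_z$.

Let $q$ be the number of non-adjacent pairs of typical radios, and let $q_u$ count those containing $u$. For typical $u$,

$$m(z,u)=|S_u\setminus S_z|+a+|\Gamma_D(z)\setminus\Gamma(u)|\le \tfrac53Dy_u+a+1+10y+q_u .$$

There are fewer than $1.5D$ typical radios, and each other member of $\Gamma_D(z)$ contributes at most 1 to $\zeta(z)$. Hence

$$\zeta(z)\le3a+27(y+q/D). \tag{8}$$

A *witness* for a channel $c\in S_z$ is a non-adjacent pair in $\Gamma_D(z)$ whose members both propose $c$. A witness for $c\notin S_z$ is a single member of $\Gamma_D(z)$ that proposes $c$. The expected number $\mu$ of witnesses satisfies

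$$\mu\ge py+q\,\frac{0.3D\,p^2}{(5D/3)^2}\ge\frac{p^2}{10}\Big(y+\frac qD\Big). \tag{9}$$

A witness for $c$ is *spoiled* if one of its members has a neighbor, of the same or a higher class, that also proposes $c$. The members of an unspoiled witness become anchors. Let $X$ count the channels with a witness, and let $X'$ count those with a spoiled witness.

Given a witness for $c$, the probability that another member of $\Gamma_D(z)$ proposes $c$ is at most $1.5D\cdot p/D$. Hence $\mathrm EX\ge0.9\mu$. A member of class $D'$ has fewer than $1.2D'$ neighbors, and each one in $V_{D'}$ proposes $c$ with probability at most $p/D'$. Hence $\mathrm EX'\le4p\mu$.

The indicators of the events "$u$ proposes $c$" are negatively associated. Having a witness, and having a spoiled witness, are increasing functions of the indicators for one channel. Thus (3) applies to each of $X$ and $X'$. If $\mu\ge45L$, it gives

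$$X-X'\ge0.45\mu-0.2\mu=\mu/4$$

except with probability $2e^{-\mu/9}\le2N^{-5}$.

At most $a-1$ neighbors of $z$ lie outside $V_D$. Let $a'$ count the proposers among them. If $a\ge10L$, then (3) gives $a'\le a/2$ except with probability $N^{-5}$.

During phase $D$, the only assigned radios outside $V_D$ are anchors, so $z$ has at most $|\Gamma_D(z)|+a'$ assigned neighbors. Each channel with an unspoiled witness either is held by two anchor neighbors or is held by one and lies outside $S_z$. Therefore

$$g(z)\ge(a-a')+(X-X'),$$

where the first bracket is at least 1 and the second is nonnegative. Outside the exceptional events, we obtain $a\le10Lg(z)$ and $\mu\le45Lg(z)$. For $a<10L$ or $\mu<45L$, the corresponding bound follows from $g(z)\ge1$. By (8) and (9),

$$\zeta(z)\le 30Lg(z)+12150Lg(z)/p^2\le\kappa g(z).$$

For (b), the expected number of proposers adjacent to $v$ is at most $1.2pD$. If $D>B$, then $pD\ge L$, so by (3) this number exceeds $8pD=\eta D/2$ with probability at most $N^{-8}$.

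There are at most $N$ choices of $z$. The total failure probability is at most $3N^{-4}+N^{-8}\le N^{-3}$. ∎

### 4.3. The spread of restlessness

The same quantity $\zeta$ limits how quickly other searches can invade a neighborhood.

**Lemma 4.** Let $x_0:W_D\to[0,1]$, and for $z\in W_D$ define

$$x_j(z)=x_{j-1}(z)+\sum_{u\in\Gamma(z)\cap W_D}\frac{x_{j-1}(u)}{|S_u|}. \tag{10}$$

For $w\in W_D$, the sums $Y_j=\sum_{z\in\Gamma(w)\cap W_D}x_j(z)$ satisfy $Y_j\le2^j\big(Y_0+j\zeta(w)\big)$.

*Proof.* Induction using (2) gives $x_j(z)\le2^j|S_z|/D$.

Sum (10) over $z\in\Gamma(w)\cap W_D$. The terms with $u\in\Gamma(w)$ contribute at most $Y_{j-1}$, because $u$ has fewer than $|S_u|$ neighbors. Each term with $u\notin\Gamma(w)$ is at most $2^{j-1}/D$. By (6), the number of such terms for a given $z$ is at most

$$\min\{1.5D,\,m(w,z)\}\le2D\min\{1,\,m(w,z)/D\}.$$

Thus $Y_j\le2Y_{j-1}+2^j\zeta(w)$, and the claim follows. ∎

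### 4.4. Success of a single search

Let

$$Z_0=\{z\in\Gamma_D(v):m(v,z)\le\delta D\}.$$

This set does not depend on the assignment, and (6) shows that it lies in $W_D$. At the start of a search, let $w$ minimize $g$ over $Z_0\cup\{v\}$, and define

$$\sigma=\Big\lceil\frac{g(w)}2\Big\rceil,\qquad t^*=\max\Big\{1,\Big\lfloor\log_2\frac{8D}{B\sigma}\Big\rfloor\Big\}. \tag{11}$$

Then $1\le t^*\le L$. Since $g$ never increases, $t^*$ never decreases.

**Lemma 5.** Assume that the anchors satisfy Lemma 3. Suppose that a search in phase $D$ has depth $t=t^*$ and that $v$ is unassigned at its start. Conditionally on the past, the search assigns $v$ with probability at least $1/(7B)$.

*Proof.* First suppose $f(v)\ge D/B$. In the first backward step, $v$ moves if $\pi_t(v)$ is free and no member of $\Gamma_D(v)$ has the same draw. Each of these fewer than $1.2D$ radios draws a given channel with probability at most $\min\{1/D,1/2\}$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the success probability is at least

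$$4^{-1.2}\,\frac{f(v)}{1.2D}\ge\frac1{7B}.$$

Now suppose $f(v)<D/B$. Then $D>B$ and $\sigma\le g(v)<D/B$. Consequently

$$t\ge3,\qquad 4D/B<2^t\sigma\le8D/B. \tag{12}$$

Below, $\chi$ and the words "free" and "useful" refer to the start of the search.

*Step 1: a well-connected set around $v$.* Let $Z$ consist of the non-anchors in $Z_0$ that are useful for $v$. Its members hold distinct channels of $S_v$. Every assigned non-anchor lies in $V_D$, so Lemmas 1 and 3 give

$$|\Gamma(v)\setminus Z|\le2f(v)+\frac{\eta D}2+\frac{\zeta(v)}\delta\le\frac{2D}B+\frac{\eta D}2+\frac{\kappa D}{\delta B}\le\eta D .$$

By (5), each $z\in Z$ therefore has at least $|S_z|-(\delta+\eta)D$ neighbors in $Z$. Such a neighbor is useful for $z$ unless its channel lies in $S_v\setminus S_z$ or is held by a neighbor of $z$ outside $\Gamma(v)$. By (6), each exception excludes at most $\delta D$ radios. For $v$ itself, $|Z|\ge|S_v|-f(v)-\eta D$. It follows that

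$$\text{every }u\in Z\cup\{v\}\text{ has at least }(1-4\eta)|S_u|\text{ useful neighbors in }Z. \tag{13}$$

Each $z\in Z$ has the unassigned neighbor $v$, so $f(z)\ge\max\{2,g(w)\}$ by (7). Thus $z$ has at least $\sigma$ free channels other than its own. Designate exactly $\sigma$ of them as its *spare* channels.

*Step 2: routes.* A *route* consists of:

- distinct radios $v=z_0,z_1,\dots,z_h$, with $h\ge1$, where $z_{i+1}\in Z$ is useful for $z_i$;
- steps $1\le j_0<\dots<j_h=t$;
- distinct channels $c_0,\dots,c_h$, where $c_i=\chi(z_{i+1})$ for $i<h$ and $c_h$ is a spare channel of $z_h$.

The route is *open* if $\pi_{j_i}(z_i)=c_i$ for all $i$. All draws of an open route are made, because the draw of $z_i$ makes $z_{i+1}$ restless if it was not already.

Fix the steps; there are $2^{t-1}-1\ge2^{t-2}$ choices. Consider a walk from $v$ that repeatedly picks a uniform channel from the current radio's list and moves to the useful neighbor in $Z$ holding it. If there is none, the walk dies. Each transition probability is at most $1/D$. By (13), the walk survives $h$ steps without repeating a radio with probability at least

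$$1-L(4\eta+L/D)\ge3/4 .$$

At most $2D\sigma$ pairs $(z',z)\in Z^2$ have the property that $\chi(z')$ is spare for $z$. For $1\le i<h$, each equals $(z_i,z_h)$ with probability at most $D^{-2}$. So the expected number of spare channels of $z_h$ that are held earlier on the walk is at most $2L\sigma/D\le\sigma/4$.

The expected number of channels that complete the walk to a route is therefore at least $\sigma/2$. Each is drawn with probability at least $1/(1.5D)$. Summing over the choices of steps and using (12),

$$\sum_{\rho}\Pr\{\rho\text{ is open}\}\ge2^{t-2}\frac{\sigma}{3D}\ge\frac1{3B}. \tag{14}$$

*Step 3: an undisturbed route succeeds.* Put $A_i=\Gamma_D(z_i)\cup\Gamma_D(v)\cup\{v\}$. An open route is *disturbed* if, for some $i$, a radio of $A_i$ makes a draw equal to $c_i$, other than the draw $\pi_{j_i}(z_i)$.

Suppose that a route is open and undisturbed. We show by downward induction on $i$ that $z_i$ has moved by the end of backward step $j_i$.

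If $z_i$ has not moved earlier, it is a candidate for $c_i$ in this step. For $i=h$, no neighbor held $c_i$ initially. For $i<h$, only $z_{i+1}$ did, and it has already moved. No neighbor has moved to $c_i$ or is a candidate for it, since that would disturb the route. So $z_i$ moves by the exact rule. Taking $i=0$ shows that $v$ is assigned.

*Step 4: disturbance is unlikely.* Condition on a given route $\rho$ being open. The draws outside $\rho$ remain independent and uniform.

Let $I_0$ consist of the roots, the radios of $\rho$, and all radios in $W_D$ that hold the same channel as a neighbor. Obtain $I_j$ from $I_{j-1}$ by adding each $z\in W_D$ for which some neighbor $u\in I_{j-1}$ has a draw $\pi_j(u)=\chi(z)$ outside $\rho$. A draw of $\rho$ can make only a radio of $\rho$ restless. Hence $I_j$ contains every radio that is restless after step $j$.

A union bound gives $\Pr\{z\in I_j\}\le x_j(z)$, where $x_j$ solves (10) and $x_0$ is the indicator of $I_0$. No neighbor of $w$ is in conflict, by Section 4.1, so

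$$|I_0\cap\Gamma(w)|\le k(w)+L\le2\sigma+L .$$

Also $\zeta(w)\le2\kappa\sigma$ by Lemma 3. Lemma 4 now yields

$$\mathrm E|I_j\cap\Gamma(w)|\le3L\kappa\sigma2^j\qquad(0\le j<t).$$

By (6), at most $2\delta D+1\le3\delta D$ radios of $A_i$ lie outside $\Gamma(w)$. The expected number of draws made in $A_i$ during the search is thus at most $3L\kappa\sigma2^t+3\delta DL$. Given the earlier steps, each such draw outside $\rho$ equals $c_i$ with probability at most $1/D$. Summing over the at most $L$ values of $i$, and using (4) and (12),

$$\Pr\{\rho\text{ is disturbed}\mid\rho\text{ is open}\}\le\frac{24L^2\kappa}B+3\delta L^2\le\frac14. \tag{15}$$

*Step 5: a second open route is unlikely.* If $\rho$ is open and undisturbed, no other open route ends at $z_h$. Indeed, such a route enters $z_h$ through a draw equal to $c_{h-1}$, made in $Z\cup\{v\}\subseteq A_{h-1}$. This must be the draw $\pi_{j_{h-1}}(z_{h-1})$. Repeating the argument back to $v$ shows that the two routes coincide.

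For each choice of steps, the draws before step $t$ determine at most one possible last radio of an open route. Conditionally on these draws and on $\rho$ being open, each such radio other than $z_h$ draws a spare channel in step $t$ with probability at most $\sigma/D$. So an open route ending elsewhere exists with conditional probability at most $2^{t-1}\sigma/D\le4/B\le1/4$.

Together with (15), this shows that an open route is undisturbed and is the only open route with conditional probability at least $1/2$. These events are disjoint for different routes. By (14) and Step 3, $v$ is assigned with probability at least $1/(6B)$. ∎

### 4.5. The convergence theorem

**Theorem 1.** Consider any conflict graph, radio counts and channel sets satisfying (1). Suppose that all cells start Algorithm I together, with a common integer $N\ge\max(\Lambda,2)$, and receive the noiseless reinforcements of Section 2.1. The algorithm ends after $O(\log^{11}N)$ slots, and the following hold.

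(a) Each radio is rewarded in every subsequent slot with probability at least $1-N^{-2}$.

(b) If the network has at most $N$ radios, then with probability at least $1-1/N$ all radios are rewarded in every subsequent slot. The CLA then stays at a globally optimal compatible point.

*Proof.* Consider the modified process, and assume the event of Lemma 3.

Every cycle of phase $D$ contains a search whose depth equals the current value of $t^*$. To see this, take the first search of the cycle with $t\ge t^*$. It exists because $t^*\le L$. If $t=1$, equality holds. Otherwise, $t-1$ was smaller than the previous value of $t^*$, and $t^*$ never decreases, so equality holds again.

Whether a search is this one is determined before it starts. By Lemma 5, $v$ is still unassigned after phase $D$ with probability at most

$$\Big(1-\frac1{7B}\Big)^{21BL}\le e^{-3L}\le N^{-3}.$$

Once assigned, $v$ stays assigned and never holds a neighbor's channel. Adding the failure probabilities of Lemmas 2 and 3 gives $3N^{-3}\le N^{-2}$, which proves (a). A union bound proves (b). ∎

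### 4.6. One channel fewer

Condition (1) cannot be relaxed by one channel. The hard instance is a clique with a missing edge, a familiar obstacle in $\Delta$-coloring (see, for example, [15]).

**Theorem 2.** Let $\Delta\ge2$ and $T\le\Delta/2-1$. Consider any scheme in which nodes observe only their own reinforcements. It may use identifiers, shared randomness and common channel names. There is a network with $(\Delta+1)^3$ single-radio nodes, maximum load $\Delta+1$, and $\Delta$ common channels such that:

- a conflict-free assignment of all radios exists;
- the profile selected after $T$ slots is compatible with probability at most $e^{-(\Delta+1)}$.

*Proof.* Take $(\Delta+1)^2$ disjoint cliques on $\Delta+1$ nodes, and delete an independent, uniformly random edge from each. Giving the two ends of each deleted edge a common channel yields a conflict-free assignment.

Fix all random bits of the scheme and consider one component. Run the scheme on the complete clique, and call a pair *tested* if its nodes are the only two on some channel in one of the first $T$ slots. Each node belongs to at most $T$ tested pairs. Deleting an untested edge changes no reinforcement, so the same profile is selected after $T$ slots.

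Suppose that this profile leaves a node $u$ idle. Deleting any edge at $u$ leaves it with $\Delta-1$ neighbors, so it has a free channel and the profile is not compatible. If no node is idle, two nodes share a channel. Unless the edge between them is deleted, either would gain by idling.

In both cases, at least $\Delta-T-1\ge\Delta/2$ untested edges lead to failure. The component therefore fails with probability at least $1/(\Delta+1)$. The components are independent, so all succeed with probability at most $e^{-(\Delta+1)}$. Averaging over the random bits, some fixed choice of deleted edges satisfies the same bound. ∎

## 5. Case study: list coloring under bandwidth constraints

### 5.1. System model

Following [11], consider a synchronous network of $n$ machines whose links carry $O(\log n)$ bits per round. A *virtual graph* $H$ has at most $\mathrm{poly}(n)$ vertices, and this bound is known. Each vertex is represented by a rooted tree in the network. Each edge of $H$ is known to a machine lying in the trees of both its ends.

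The *congestion* $\mathsf c$ is the largest number of trees using one link, and the *dilation* $\mathsf d$ is the largest height of a tree. Both are $O(1)$ for the square of the network, and for cluster graphs whose clusters have bounded diameter [11, Section 2.1].

### 5.2. Coloring algorithms based on the CLA

**Corollary 1.** Suppose that the root of each vertex of $H$ stores an arbitrary list of $O(\log n)$-bit colors, longer than the vertex's number of distinct neighbors. Then $H$ can be properly colored from these lists in $O(\mathsf{cd}\log^{11}n)$ rounds, with probability at least $1-1/n$.

*Proof.* Each root runs Algorithm I as a single radio, with $N=\mathrm{poly}(n)$ at least as large as $n$ and the number of vertices. To simulate a slot, each transmitting root broadcasts its color down its tree. The machine handling an edge compares the colors of its two ends. The logical OR of the detected collisions is then returned to each root.

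All trees advance one level in $O(\mathsf c)$ rounds, so a slot costs $O(\mathsf{cd})$ rounds. Theorem 1(b) completes the proof. ∎

**Corollary 2.** Let each vertex $u$ of an $n$-vertex graph have a list of between $\deg(u)+1$ and $n$ colors. Let it sample $C\log^{10}n$ of them uniformly with replacement, where $C$ is a sufficiently large constant. With probability at least $1-1/n$, a proper coloring from the samples can be found in $O(\log^{11}n)$ rounds. In each round a vertex sends at most one color, and only to neighbors with which it shares a sample.

*Proof.* Run Algorithm I with $N=n$, using the samples as its proposals and draws. Every transmission is then on a sampled color, so only neighbors that share a sample can collide. Apply Theorem 1(b). ∎

Corollary 2 extends the distributed palette sparsification theorem of [10] from the common palette to arbitrary (degree+1)-lists, with larger powers of the logarithm.

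## 6. Discussion

Separate reinforcements are what allow a node to treat its radios as independent automata. The running time then depends on the numbers of radios and channels only through $\log N$, although a node may have exponentially many channel subsets to choose from.

The speed comes from radios that already hold a good channel. Once disturbed, they search on behalf of a radio they cannot identify, and they give up their channel when they find another. Algorithm I is thus a clocked, cooperative stochastic automaton. Theorem 1 says nothing about the convergence rate of the particular updating rules in [3].

The exponent 11 and the constants have not been optimized, and we do not claim practical efficiency. The proof also needs a fixed graph and a common start, since the anchors must be random. Recovery from an arbitrary initial assignment is not covered.

## 7. Conclusion

When every node has at least as many channels as its load, synchronous cells that know a bound on the number of radios can reach an optimal assignment in polylogarithmic time, using only noiseless collision reinforcements. This holds on every conflict graph and for arbitrary channel sets. With one channel fewer, the worst-case time to reach a compatible point is at least linear in the load. The best exponent, and the possibility of an asynchronous automaton with a similar guarantee, remain open.
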